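# Sharp bounds on the topology of generalized ε-quasi solution sets of convex set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutiérrez, López and Martínez proved an existence theorem for generalized ε-quasi solutions of set optimization problems. Their error term is $\varepsilon\psi(\|\cdot\|)e$, where $e$ ranges over a closed set $G$ of nonzero vectors of the ordering cone $D$. We study how far nonemptiness can be strengthened for convex problems with $n\ge2$ variables, $m$ criteria and a compact feasible set. For these problems one may assume that $\psi(t)/t$ is nonincreasing. We show that the $j$-dimensional holes of the strict weak solution set disappear when ε is multiplied by an explicit factor, which is at most $\min\{m,n-j\}$. The factor is optimal for every ψ when $D=\mathbb R^m_+$ and $G$ is the standard basis, and for every $D$ and $G$ when ψ has finite slope at zero. In particular, the solution sets are connected for all $D$, $G$ and all such problems exactly when $\psi(t)^{\min\{m,n\}}/t$ is nonincreasing. Finally, if $\psi(t)=t$ and $G+D$ is not convex, then every nonempty compact subset of a hyperplane is a solution set.

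**Keywords:** set optimization, generalized ε-quasi solution, connectedness, Čech cohomology, Alexander duality

## 1 Introduction

For the minimization of a real function $f$ over a set $C\subset\mathbb R^n$, Loridan [11] relaxed the optimality of $\bar x\in C$ in two ways:

- no $x\in C$ lowers the value of $f$ by more than $\varepsilon$;
- no $x\in C$ lowers it by more than $\varepsilon\|x-\bar x\|$.

Points of the second kind are called ε-quasi solutions. They were carried over to vector optimization in [12] and generalized in [7].

Gutiérrez et al. [6] defined them for a map $F:\mathbb R^n\rightrightarrows\mathbb R^m$ whose values are compared by the lower set less relation of a cone $D$. Their existence result [6, Theorem 4.5] allows error terms $\varepsilon\psi(\|x-\bar x\|)e$, where ψ is subadditive and $e$ ranges over any closed set $G\subset D\setminus\{0\}$. For the set $S(\varepsilon)$ of strict weak solutions, they also gave conditions for closedness, boundedness and right continuity in ε.

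For convex problems one expects more. Connectedness or contractibility of efficient sets was proved under convexity or quasiconvexity by Peleg [14], Naccache [13], Warburton [18] and Benoist [1]; see [10] for a recent result. Qiu and Yang [15] proved connectedness of approximate solution sets under the vector criterion. Han et al. [9] and Han [8] treated exact and approximate solutions under the set criterion. To our knowledge, these works do not cover an error term that depends on $\|x-\bar x\|$ and has a nonconvex set of directions.

In this paper, we determine how far the existence theorem of [6] can be strengthened in this direction. We consider convex problems with a compact feasible set and $n\ge2$. Without loss of generality, $\psi(t)/t$ is nonincreasing (Remark 2.4). As in persistent homology [3], we ask how much ε must grow before a hole of $S(\varepsilon)$ disappears. The answer involves the numbers

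$$\gamma_k(G):=\inf\{\kappa\ge1:\ \kappa\operatorname{co}_kG\subset G+D\},\qquad \beta_k(\psi):=\sup_{0<r\le R}\frac{kr\,\psi(R)}{(R+(k-1)r)\,\psi(r)},\tag{1}$$

where $\operatorname{co}_kG$ is the set of convex combinations of at most $k$ points of $G$. Both numbers lie in $[1,k]$. Let $0\le j\le n-1$ and $k=\min\{m,n-j\}$. We prove the following.

- The restriction from $S(\varepsilon')$ to $S(\varepsilon)$ is zero in reduced cohomology of degree $j$ whenever $\varepsilon'\ge\min\{\gamma_k(G),\beta_k(\psi)\}\,\varepsilon$ (Theorem 3.3).
- This factor cannot be lowered if $D=\mathbb R^m_+$ and $G$ is the standard basis, nor if ψ has finite slope at zero (Theorem 4.3).
- If $\psi(t)=t$ and $G+D$ is not convex, then $S(\varepsilon)$ can be any nonempty compact subset of a hyperplane (Theorem 5.1).

Thus the functions ψ listed in [6], which are interchangeable for existence, behave very differently here. The root $\psi(t)=t^{1/p}$ gives connected solution sets for all $D$, $G$ and all convex problems exactly when $p\ge\min\{m,n\}$. For $m\ge2$, none of $t$, $t/(1+t)$, $\ln(1+t)$ and $\arctan t$ does so.

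Section 2 collects notation and tools. Section 3 proves the upper bound and Section 4 the matching lower bounds. Section 5 constructs problems with a prescribed solution set.

## 2 Preliminaries

All norms are Euclidean, and $\mathbb B$ is the closed unit ball. We fix a solid pointed closed convex cone $D\subset\mathbb R^m$ with positive polar cone $D^+$, and put $B:=\{\xi\in D^+:\|\xi\|=1\}$. For $A,A'\subset\mathbb R^m$, we write $A\le^\ell_DA'$ if $A'\subset A+D$, and $A\ll^\ell_DA'$ if $A'\subset A+\operatorname{int}D$.

A map $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is ℓ-convex (resp. ℓ-osc) if its epigraph $\{(x,y):y\in F(x)+D\}$ is convex (resp. closed); see [6, Propositions 2.6 and 2.8]. We study the problem

$$(\mathcal P)\quad\text{Minimize }F(x)\ \text{ subject to }x\in C.$$

**Definition 2.1** *Problem $(\mathcal P)$ is called convex if $C\subset\operatorname{dom}F$ is nonempty, compact and convex, and $F$ is ℓ-convex, ℓ-osc and locally bounded.*

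A continuous $D$-convex function $F:C\to\mathbb R^m$ on such a set, extended by $\emptyset$, gives a convex problem. All our examples are of this kind, and we call them single-valued.

**Assumption 1:** $n\ge2$, and $G\subset D\setminus\{0\}$ is nonempty and closed. The function $\psi:[0,+\infty)\to[0,+\infty)$ is continuous, nondecreasing and vanishes exactly at $0$, and $\psi(t)/t$ is nonincreasing.

This assumption is in force throughout. The set $G+D$ is closed, since $D$ is closed and pointed and $G\subset D$ is closed. Moreover,

$$aG+\operatorname{int}D\subset bG+\operatorname{int}D\quad\text{for }a\ge b\ge0.\tag{2}$$

**Definition 2.2** [6, Definition 3.1] *Let $\varepsilon>0$. A point $\bar x\in C$ is a generalized*

- *strict weak ε-quasi ℓ-solution, written $\bar x\in S(\varepsilon)$, if no $x\in C$ and $e\in G$ satisfy $F(x)+\varepsilon\psi(\|x-\bar x\|)e\ll^\ell_DF(\bar x)$;*
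- *ε-quasi ℓ-solution, written $\bar x\in E(\varepsilon)$, if no $x\in C$ and $e\in G$ satisfy $F(\bar x)+D\subsetneq F(x)+\varepsilon\psi(\|x-\bar x\|)e+D$.*

We use the scalarizations $F_\xi(x):=\inf_{y\in F(x)}\langle\xi,y\rangle$ for $\xi\in B$.

**Lemma 2.3** *Let $(\mathcal P)$ be convex.*

*(a) $F_\xi(x)$ is convex and lsc in $x\in C$. It is Lipschitz in ξ, uniformly in $x\in C$.*

*(b) For $x,x'\in C$ and $y\in\mathbb R^m$, one has $F(x')+y\ll^\ell_DF(x)$ iff $F_\xi(x)-F_\xi(x')>\langle\xi,y\rangle$ for all $\xi\in B$.*

*(c) The sets $S(\varepsilon)$ are nonempty, compact and nondecreasing in ε.*

*Proof* (a) Use [6, Proposition 4.1] and the boundedness of $F(C)$.

(b) The set $F(x')+y+D$ is closed and convex. Its interior $F(x')+y+\operatorname{int}D$ consists of the vectors $v$ with $\langle\xi,v\rangle>F_\xi(x')+\langle\xi,y\rangle$ for all $\xi\in B$. The infimum defining $F_\xi(x)$ is attained, since $\operatorname{cl}F(x)$ is a compact subset of $F(x)+D$. The equivalence follows.

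(c) By (b), a minimizer of any $F_\xi$ on $C$ belongs to $S(\varepsilon)$. Closedness and monotonicity are [6, Propositions 3.6 and 3.5(a)]. □

**Remark 2.4** In [6], ψ is only required to be subadditive, in place of $\psi(t)/t$ being nonincreasing. For convex problems this is no more general. Put

$$\psi_*(t):=\inf_{0<\theta\le1}\psi(\theta t)/\theta .$$

Then $\psi_*$ is nondecreasing, $\psi_*(t)/t$ is nonincreasing, and subadditivity gives $\psi/2\le\psi_*\le\psi$. Hence $\psi_*$ satisfies Assumption 1.

Suppose that $F(x)+\varepsilon\psi_*(r)e\ll^\ell_DF(\bar x)$, where $r=\|x-\bar x\|$. By Lemma 2.3 and the compactness of $B$, the same relation holds with $\psi(\theta r)/\theta$ in place of $\psi_*(r)$, for some θ. Convexity of the $F_\xi$ then gives
$$F(\bar x+\theta(x-\bar x))+\varepsilon\psi(\theta r)e\ll^\ell_DF(\bar x).$$
Together with $\psi_*\le\psi$, this shows that ψ and $\psi_*$ define the same sets $S(\varepsilon)$.

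**Lemma 2.5** *Let $p$ be a convex combination of $p_1,\dots,p_N\in D$, and let $k\ge\min\{m,N\}$. Then $p\in\operatorname{co}_k\{p_1,\dots,p_N\}+D$, and $p\in\frac1kp_i+D$ for some $i$.*

*Proof* The first claim is clear if $N\le k$. Otherwise, move from $p$ in a direction of $-\operatorname{int}D$ to the boundary of $\operatorname{co}\{p_1,\dots,p_N\}$ in $\mathbb R^m$. By Carathéodory's theorem in a supporting hyperplane, the point reached is a convex combination of at most $m$ of the $p_i$. For the second claim, take a weight that is at least $1/k$. □

For a nonempty compact set $A\subset\mathbb R^n$, let $\check H^j(A)$ be its Čech cohomology with rational coefficients and $\tilde H^j(A)$ the reduced group. We call $A$ acyclic if all $\tilde H^j(A)$ vanish, which is automatic for $j\ge n$. For compact sets $A\subset A'$, the restriction $\tilde H^0(A')\to\tilde H^0(A)$ is zero iff $A$ lies in one component of $A'$.

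We use Alexander duality in the following form [17, Chapter 6, Sections 1–2]. Let ω generate $H^{n-1}(\mathbb R^n\setminus\{0\})$, and put $d(z,w):=z-w$ for $z\in A$ and $w\notin A$. Then the slant product $c\mapsto(d^*\omega)/c$ is an isomorphism

$$\tilde H_{n-j-1}(\mathbb R^n\setminus A)\longrightarrow\check H^j(A).\tag{3}$$

**Proposition 2.6** *Let $A\subset A'\subset\mathbb R^n$ be nonempty compact sets and $0\le j\le n-1$. Suppose that, for every compact polyhedron $W\subset\mathbb R^n\setminus A'$ of dimension at most $n-j-1$, the map $d:A\times W\to\mathbb R^n\setminus\{0\}$ is homotopic to a map independent of the first variable. Then the restriction $\tilde H^j(A')\to\tilde H^j(A)$ is zero.*

*Proof* By (3), every class in $\check H^j(A')$ has the form $(d^*\omega)/c$, where $c$ is carried by such a polyhedron $W$. On $A\times W$, the hypothesis gives $d^*\omega=1\times\omega'$ with $\omega'\in H^{n-1}(W)$. By naturality, the restricted class is $(1\times\omega')/c$. This is zero if $j>0$ and constant if $j=0$. □

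## 3 Connectedness and acyclicity

We begin with the constants in (1). The quotient defining $\beta_k(\psi)$ equals

$$k\cdot\frac{\psi(R)/R}{\psi(r)/r}\cdot\frac{R}{R+(k-1)r},\tag{4}$$

and both fractions are at most $1$.

**Lemma 3.1** *Let $k\ge1$.*

*(a) $1\le\gamma_k(G)\le k$, and $\kappa\operatorname{co}_kG\subset G+D$ for all $\kappa\ge\gamma_k(G)$. If $G+D$ is convex, then $\gamma_k(G)=1$.*

*(b) $1\le\beta_k(\psi)\le k$. If $\lim_{t\searrow0}\psi(t)/t$ is finite, then $\beta_k(\psi)=k$.*

*(c) $\beta_k(\psi)=1$ iff $\psi(t)^k/t$ is nonincreasing.*

*(d) If $\psi(t)=t^a$ with $1/k<a<1$, then $\beta_k(\psi)=k\,a^a\left(\frac{1-a}{k-1}\right)^{1-a}$.*

*Proof* (a) Use Lemma 2.5, the closedness of $G+D$ and the inclusion $\operatorname{co}_kG\subset D$.

(b) The bounds follow by taking $r=R$ and from (4). For the last claim, take $r=R^2$ and let $R\searrow0$.

(c) The equality $\beta_k(\psi)=1$ means that
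$$\psi(sr)/\psi(r)\le1+(s-1)/k\quad\text{for all }r>0,\ s\ge1.$$
This follows from $\psi(sr)/\psi(r)\le s^{1/k}$ by concavity. Conversely, applying it $N$ times gives $\psi(sr)/\psi(r)\le(1+(s^{1/N}-1)/k)^N$, and the right-hand side tends to $s^{1/k}$.

(d) The function $ks^a/(s+k-1)$ is maximal at $s=a(k-1)/(1-a)>1$. □

The next lemma provides a descent map that depends continuously on the desired direction of improvement $p$. It is a finite-step version of multicriteria steepest descent [4], built from the scalarization of [5]. Its key property is that if improvement at a rate above $p$ is still possible after a step, then the step itself achieved rate $p$.

**Lemma 3.2** *Let $C$ be a nonempty compact convex set of diameter $L$, and let $\theta>0$. Let $g_\xi(x)$ be continuous on $B\times C$ and convex in $x$. There is a continuous map $P:D\times C\times[0,L]\to C$ with $\|P(p,x,h)-x\|\le h$ and the following property. If $w=P(p,x,h)$, and some $w'\in C$ and $s>0$ satisfy*

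$$\|w'-w\|\le s,\qquad g_\xi(w)-g_\xi(w')\ge s(\langle\xi,p\rangle+2\theta)\quad\forall\xi\in B,\tag{5}$$

*then $h<L$ and $g_\xi(x)-g_\xi(w)\ge h\langle\xi,p\rangle$ for all $\xi\in B$.*

*Proof* Choose $\eta>0$ such that $\eta\|\cdot\|^2$ is θ-Lipschitz on $C$. Put $f_\xi:=g_\xi+\eta\|\cdot\|^2$ and

$$\tau_p(x,x'):=\min_{\xi\in B}\frac{f_\xi(x)-f_\xi(x')}{\langle\xi,p\rangle+\theta}.$$

This function is continuous in $(p,x,x')$, is strictly concave in $x'$, and satisfies
$$\tau_p(x,x'')\ge\tau_p(x,x')+\tau_p(x',x'').$$
Let $P(p,x,h)$ be the unique maximizer of $\tau_p(x,\cdot)$ on $C\cap(x+h\mathbb B)$. As $C$ is convex, this set depends continuously on $(x,h)\in C\times[0,+\infty)$. Hence $P$ is continuous by Berge's maximum theorem [2].

Fix $p$ and $x$, and let $V(h)$ be the maximum value for $h\ge0$. The function $V$ is concave, vanishes at $0$ and is constant on $[L,+\infty)$. By (5), we have $\tau_p(w,w')\ge s$. Therefore

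$$V(h+s)\ge\tau_p(x,w')\ge V(h)+s.$$

This forces $h<L$, and concavity gives $V(h)\ge h$. Thus $f_\xi(x)-f_\xi(w)\ge h(\langle\xi,p\rangle+\theta)$ for all $\xi\in B$. Removing the quadratic term changes the left-hand side by at most $\theta h$. □

**Theorem 3.3** *Let $(\mathcal P)$ be convex, $0\le j\le n-1$, $k:=\min\{m,n-j\}$ and $\varepsilon>0$. If*

$$\varepsilon'\ge\min\{\gamma_k(G),\beta_k(\psi)\}\,\varepsilon,$$

*then the restriction $\tilde H^j(S(\varepsilon'))\to\tilde H^j(S(\varepsilon))$ is zero.*

*Proof* We verify the hypothesis of Proposition 2.6. Let $W\subset\mathbb R^n\setminus S(\varepsilon')$ be a compact polyhedron of dimension at most $n-j-1$.

*Step 1: a direction for each point of $W$.* Consider the envelopes
$$F^N_\xi(x):=\min_{x'\in C}\big(F_\xi(x')+N\|x'-x\|\big).$$
They are convex in $x$, continuous on $B\times C$, and increase to $F_\xi(x)$ as $N\to\infty$; see Lemma 2.3(a) and [16, Example 9.11].

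Let $w\in W\cap C$. By Lemma 2.3(b), there are $x'\in C$ and $e\in G$ with

$$F_\xi(w)-F_\xi(x')>\varepsilon'\psi(\|x'-w\|)\langle\xi,e\rangle\quad\forall\xi\in B.$$

By Dini's theorem, this remains true with $F^N_\xi(w)$ in place of $F_\xi(w)$ for large $N$. By compactness of $B$, it then holds with a positive margin near $w$, even if $\|x'-w\|$ is replaced by a slightly larger number.

Since $W$ is compact, we obtain a finite open cover $\{U_i\}$ of $W$, data $x_i\in C$, $e_i\in G$, $r_i>0$, a number $\delta>0$ and one envelope $g_\xi:=F^N_\xi\le F_\xi$ such that

$$\|x_i-w\|\le r_i,\qquad g_\xi(w)-F_\xi(x_i)\ge r_i\langle\xi,p_i\rangle+\delta\qquad\forall w\in U_i\cap C,\ \xi\in B,\tag{6}$$

where $p_i:=\varepsilon'\psi(r_i)e_i/r_i$. The cover may include $\mathbb R^n\setminus C$, with arbitrary data.

Subdivide $W$ so that every open vertex star lies in some $U_i$. The barycentric coordinates give a continuous partition of unity $\{\lambda_i\}$ on $W$ such that $\lambda_i(w)>0$ implies $w\in U_i$. Call such an index active at $w$. At most $n-j$ indices are active at each point. Put
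$$p(w):=\sum_i\lambda_i(w)p_i\in D.$$

*Step 2: condition (5) holds on $W\cap C$.* Take $P$ from Lemma 3.2 with $\theta:=\delta/(2\max_ir_i)$. For $w\in W\cap C$, set

$$s:=\Big(\sum_i\frac{\lambda_i(w)}{r_i}\Big)^{-1}\le\max_ir_i,\qquad w':=\sum_i\frac{s\lambda_i(w)}{r_i}\,x_i\in C.$$

By (6) and convexity, $\|w'-w\|\le s$ and $g_\xi(w)-g_\xi(w')\ge s\langle\xi,p(w)\rangle+\delta$. Hence (5) holds with $p=p(w)$. Lemma 3.2 yields

$$P(p(w),x,L)\ne w\qquad\forall x\in C,\ w\in W.\tag{7}$$

For $w\notin C$ this is trivial, because $P$ takes values in $C$.

*Step 3: descent from $S(\varepsilon)$ avoids $w$.* We claim that

$$P(p(w),z,h)\ne w\qquad\forall z\in S(\varepsilon),\ w\in W,\ h\in[0,L].\tag{8}$$

Suppose that equality holds, so that $w\in C$. Lemma 3.2, (6) and the inequality $F_\xi\ge g_\xi$ give, for every active $i$,

$$\|x_i-z\|\le r_i+h,\qquad F_\xi(z)-F_\xi(x_i)>\langle\xi,\,hp(w)+r_ip_i\rangle\quad\forall\xi\in B.$$

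By Lemma 2.3(b), this contradicts $z\in S(\varepsilon)$ once we find an active $i$ with

$$hp(w)+r_ip_i\in\varepsilon\psi(r_i+h)G+D.\tag{9}$$

Assume first that $\varepsilon'\ge\beta_k(\psi)\varepsilon$. By Lemma 2.5, some active $i$ satisfies $p(w)\in p_i/k+D$. Then

$$hp(w)+r_ip_i\in\varepsilon'\psi(r_i)\Big(1+\frac h{kr_i}\Big)e_i+D.$$

The definition of $\beta_k(\psi)$, with $r=r_i$ and $R=r_i+h$, gives (9).

Assume now that $\varepsilon'\ge\gamma_k(G)\varepsilon$. Take an active $i$ with the largest $r_i$. Then $hp(w)+r_ip_i=\varepsilon'c\,\bar e$, where $\bar e$ is a convex combination of the active $e_l$ and

$$c=\psi(r_i)+h\sum_l\lambda_l(w)\frac{\psi(r_l)}{r_l}\ge(r_i+h)\frac{\psi(r_i)}{r_i}\ge\psi(r_i+h).$$

Lemmas 2.5 and 3.1(a) give $\varepsilon'\bar e\in\varepsilon G+D$, and (9) follows again. This proves (8).

*Step 4: the homotopy.* Fix $x_0\in C$. For $(z,w)\in S(\varepsilon)\times W$ and $t\in[0,1]$, concatenate

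$$P(p(w),z,tL)-w\qquad\text{and}\qquad P\big(p(w),(1-t)z+tx_0,L\big)-w.$$

Neither map vanishes, by (8) and (7). The homotopy starts at $z-w$ and ends at a map independent of $z$. □

**Corollary 3.4** *Let $(\mathcal P)$ be convex and $\varepsilon>0$.*

*(a) The set $\mathbb R^n\setminus S(\varepsilon)$ is connected.*

*(b) The set $S(\varepsilon)$ lies in one component of $S(\min\{m,n\}\varepsilon)$.*

*(c) If $G+D$ is convex, or if $\psi(t)^{\min\{m,n\}}/t$ is nonincreasing, then $S(\varepsilon)$ is acyclic, and in particular connected.*

*Proof* (a) For $j=n-1$ we have $k=1$, so we may take $\varepsilon'=\varepsilon$. Now use (3).

(b) Take $j=0$.

(c) If $\psi(t)^k/t$ is nonincreasing for one $k$, then it is so for all smaller $k$. Hence, under either hypothesis, Lemma 3.1 allows $\varepsilon'=\varepsilon$ for every $j$. □

## 4 Sharpness results

Connectedness can fail even for a linear problem in the plane.

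**Example 4.1** Let $D=\mathbb R^2_+$, $G=\{(1,0),(0,1)\}$, $\psi(t)=t$ and

$$C=\{(t,y):4|y|\le t\le4\},\qquad F(t,y)=\big(-\tfrac34t-y,\ -\tfrac34t+y\big).$$

The vertex $(0,0)$ belongs to $S(1)$, because $\frac34t+|y|\le t$ on $C$. So does the side $t=4$, which minimizes the sum of the criteria. At any other point, one of the directions $(1,\pm\frac23)$ is feasible. It lowers the two criteria at rates $\frac{17}{12}$ and $\frac1{12}$, in some order, and its length is $\sqrt{13}/3<\frac{17}{12}$. Hence $S(1)$ consists of a vertex of the triangle and the opposite side.

To obtain holes of higher dimension, we replace the vertex by a sphere. Let $k\ge2$ and $j+k\le n$. Let $u^1,\dots,u^k$ be the standard basis of $\mathbb R^k$, and put $H:=\{z\in\mathbb R^k:\sum_iz_i=0\}$. We regard $\mathbb R^{j+1}\times H$ as a Euclidean subspace of $\mathbb R^n$.

**Lemma 4.2** *Let $0<\varepsilon\le\varepsilon'$ and $0<r<R$. Let $Z\subset H$ be a compact convex set containing $0$. Let $\bar v=\sum_{i=1}^k\lambda_iv_i$ be a convex combination of vectors of $\mathbb R^m$, with weight vector $\lambda\in\mathbb R^k$. Assume that*

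*(i) $R(\bar v+\sum_iz_iv_i)\notin\varepsilon\psi(R)G+\operatorname{int}D$ for all $z\in Z$;*

*(ii) $rv_i\in\varepsilon'\psi(r)G+\operatorname{int}D$ for all $i$;*

*(iii) for each $z\in(R-r)Z$, there is $i$ with $z+r(u^i-\lambda)\in RZ$.*

*Then there is a single-valued convex problem for which $S(\varepsilon)$ contains a $j$-sphere that is a retract of $S(\varepsilon')$.*

*Proof* For $\delta>0$, define

$$C:=\{(t,\delta z)\in\mathbb R^{j+1}\times H:\ \|t\|\le R,\ z\in(R-\|t\|)Z\},\qquad F(t,\delta z):=\|t\|\bar v-\sum_iz_iv_i.$$

The set $C$ is compact and convex. The function $F$ is $D$-convex, since $\bar v\in D$ by (ii). Let $A:=\{(t,0):\|t\|=R\}$.

We first show that $A\subset S(\varepsilon)$. Take $x\in A$ and $x'=(t',\delta sz)\in C$, where $s=R-\|t'\|$ and $z\in Z$. Then $\|x'-x\|\ge s$ and
$$F(x)-F(x')=s\Big(\bar v+\sum_iz_iv_i\Big).$$
Suppose that this vector lies in $\varepsilon\psi(\|x'-x\|)G+\operatorname{int}D$. Then $s>0$. Multiplying by $R/s$, and using (2) and $R\psi(s)/s\ge\psi(R)$, we contradict (i).

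Next, take $x=(t,\delta z)\in C$ with $\|t\|=r$. By (iii), the point $x':=(0,\delta(z+r(u^i-\lambda)))$ is feasible for some $i$. It satisfies

$$F(x)-F(x')=rv_i,\qquad\|x'-x\|\le r\sqrt{1+2\delta^2}.$$

Fix δ so small that (ii) remains true with $\psi(r\sqrt{1+2\delta^2})$ in place of $\psi(r)$. Then $S(\varepsilon')$ has no point with $\|t\|=r$.

Send the points of $S(\varepsilon')$ with $\|t\|>r$ to $(Rt/\|t\|,0)$, and the others to one fixed point of $A$. This is a continuous retraction onto $A$. □

**Theorem 4.3** *Let $j\ge0$, $k:=\min\{m,n-j\}\ge2$ and $0<\varepsilon\le\varepsilon'$. Assume one of the following.*

*(a) $D=\mathbb R^m_+$, $G$ is the standard basis, and $\varepsilon'<\beta_k(\psi)\varepsilon$.*

*(b) $\beta_k(\psi)=k$, as holds when ψ has finite slope at zero, and $\varepsilon'<\gamma_k(G)\varepsilon$.*

*Then there is a single-valued convex problem in $\mathbb R^n$ for which the restriction $\tilde H^j(S(\varepsilon'))\to\tilde H^j(S(\varepsilon))$ is not zero.*

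*Proof* It suffices to verify the hypotheses of Lemma 4.2. Indeed, the restriction from $\tilde H^j(S(\varepsilon'))$ to the cohomology of the sphere is then onto, and it factors through $\tilde H^j(S(\varepsilon))$.

(a) Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^m$. By (1), there are $0<r<R$ and $\theta>0$ such that

$$\varepsilon'\psi(r)\,\frac{R+(k-1)r}{kr}+\theta R\le\varepsilon\psi(R).\tag{10}$$

Put

$$\lambda_i:=\frac1k,\qquad v_i:=\frac{\varepsilon'\psi(r)}r\,u^i+\theta(1,\dots,1),\qquad Z:=\Big\{z\in H:\ z_i\le\frac{(k-1)r}{kR}\ \ \forall i\Big\}.$$

Condition (ii) is immediate. For $z\in Z$, every coordinate of $R(\bar v+\sum_iz_iv_i)$ is at most the left-hand side of (10). This gives (i).

For (iii), take $z\in(R-r)Z$ and choose $i$ with $z_i\le0$. Adding $r(u^i-\lambda)$ raises this coordinate to at most $(k-1)r/k$ and lowers the others. The result lies in $RZ$.

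(b) By (1), there is a convex combination $\bar e=\sum_{i=1}^k\lambda_ie_i$ of points of $G$ with $\varepsilon'\bar e\notin\varepsilon G+D$. Fix $q\in\operatorname{int}D$. Since $\varepsilon G+D$ is closed, there is $\theta\in(0,1)$ such that

$$\rho\Big(\varepsilon'\bar e+\varepsilon'\sum_iz_ie_i+\theta q\Big)\notin\varepsilon G+D\qquad\text{if }1\le\rho\le1+\theta,\ \|z\|\le\theta.\tag{11}$$

As $\beta_k(\psi)=k$, both fractions in (4) can be made close to $1$ simultaneously. Hence we can choose $r$ and $R$ with

$$2r\le\theta^2R,\qquad\rho:=\frac{R\psi(r)}{r\psi(R)}\in[1,1+\theta].$$

Put $v_i:=\frac{\psi(r)}r(\varepsilon'e_i+\theta q)$ and $Z:=\{z\in H:\|z\|\le\theta\}$. Condition (ii) is immediate, and (i) follows by multiplying (11) by $\psi(R)$.

Finally, let $z\in(R-r)Z$. Since $\sum_i\lambda_i(u^i-\lambda)=0$, some $i$ satisfies $\langle z,u^i-\lambda\rangle\le0$. For this $i$,

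$$\|z+r(u^i-\lambda)\|^2\le\theta^2(R-r)^2+2r^2\le\theta^2R^2,$$

which is (iii). □

**Corollary 4.4** *Fix $m$, $n$, ψ and $0\le j\le n-1$, and put $k:=\min\{m,n-j\}$.*

*(a) The number $\beta_k(\psi)$ is the least $\kappa\ge1$ such that $\tilde H^j(S(\kappa\varepsilon))\to\tilde H^j(S(\varepsilon))$ is zero for all $D$, $G$, ε and all convex problems.*

*(b) One has $\tilde H^j(S(\varepsilon))=0$ for all these data iff $\psi(t)^k/t$ is nonincreasing.*

*Proof* Combine Theorems 3.3 and 4.3(a) with Lemma 3.1(c). □

**Remark 4.5**

1. For $\psi(t)=t$, the factor in Corollary 4.4(a) is $\min\{m,n-j\}$. For $\psi(t)=\sqrt t$ and $k\ge2$, it is $k/(2\sqrt{k-1})$. So the square root always gives connected solution sets for two criteria, but not for three criteria and three variables.

2. In the settings of Theorem 4.3(a) and (b), the factor of Theorem 3.3 is exact. For the remaining pairs $(G,\psi)$, we do not determine the optimal factor in general.

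## 5 Prescribed solution sets

We now take $\psi(t)=t$. If $G+D$ is convex, then $S(\varepsilon)$ is acyclic by Corollary 3.4(c). We show that any failure of this convexity allows arbitrary compact solution sets within a hyperplane.

**Theorem 5.1** *Let $\psi(t)=t$ and $\varepsilon>0$, and assume that $G+D$ is not convex. For every nonempty compact subset $X$ of a hyperplane of $\mathbb R^n$, there is a single-valued convex problem with $S(\varepsilon)=E(\varepsilon)=X$.*

*Proof* Replacing $G$ by $\varepsilon G$, we assume $\varepsilon=1$. Write points of $\mathbb R^n$ as $(t,y)\in\mathbb R^{n-1}\times\mathbb R$. Enclose $X$ in a ball of the hyperplane whose boundary meets $X$. After a rigid motion, the hyperplane is $y=0$ and

$$0\in X\subset T:=\{t\in\mathbb R^{n-1}:\|t\|^2\le Rt_1\}$$

for some $R>0$. Thus $0<t_1\le\|t\|\le R$ on $T\setminus\{0\}$.

*Step 1: the construction.* Put $O:=G+\operatorname{int}D$. Since $G+D$ is closed and not convex, there are $e_+,e_-\in O$ whose midpoint $q$ is not in $G+D$. Note that $q\in\operatorname{int}D$. Choose $\theta>0$ with

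$$e_\pm+\theta\mathbb B\subset(1+\theta)O.\tag{12}$$

Put $b:=(e_+-e_-)/\theta$, so that $e_\pm=q\pm\frac\theta2b$.

Define $g(\sigma):=\inf\{\tau:\tau q+\sigma b\in O\}$. This function is finite and Lipschitz, because $Nq\pm b\in D$ for large $N$. Moreover, $\tau q+\sigma b\in O$ iff $\tau>g(\sigma)$, and $g(0)>1$.

Choose $\eta>0$ with $1+2\eta R<g(0)$. For $t\in T$, put $\rho(t):=1+2\eta\|t\|$ and

$$a_0(t):=\sup_{0<\sigma\le1}\frac{\rho(t)\sqrt{1-\sigma^2}-g(\sigma)}\sigma,\qquad a(t):=a_0(t)-\operatorname{dist}(t,X)^2.$$

The quotient equals $-g(1)$ at $\sigma=1$, and tends to $-\infty$ uniformly on $T$ as $\sigma\searrow0$. So the supremum may be restricted to an interval $[\sigma_0,1]$ with $\sigma_0>0$. Hence $a_0$ is convex and Lipschitz. The same is true of
$$\|t\|^2-\operatorname{dist}(t,X)^2=\max_{t'\in X}\big(2\langle t,t'\rangle-\|t'\|^2\big).$$
Therefore $a=\sup_\nu a_\nu$, where each $a_\nu+\|\cdot\|^2$ is affine, and some $\Lambda>0$ bounds $|a|$ and all $\|\nabla a_\nu\|$ on $T$.

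Choose first $\delta>0$ and then $M>0$ such that

$$\delta\le\frac\theta2,\qquad\delta(R+\Lambda)\le\frac\eta2,\qquad\delta\big(\Lambda(R+1)\|q\|+\|b\|\big)\le\theta,\tag{13}$$

$$2M\delta>\Lambda,\qquad M\ge R\Big(1+\frac{\Lambda^2}\eta\Big).\tag{14}$$

Define $C:=\{(t,y):t\in T,\ 0\le y\le\delta t_1\}$ and

$$F(t,y):=f(t,y)\,q-yb,\qquad f(t,y):=\|t\|+\eta\|t\|^2+a(t)y+\frac{My^2}{t_1},$$

with $f(0,0):=0$. The set $C$ is compact and convex, and $F$ is continuous on it.

*Step 2: convexity.* At a point of $C\setminus\{0\}$, consider the second derivative of $\eta\|t\|^2+a_\nu(t)y+My^2/t_1$ in a direction $(u,\sigma)$. With $\sigma':=\sigma-yu_1/t_1$, half of it equals

$$(\eta-y)\|u\|^2+\sigma\langle\nabla a_\nu(t),u\rangle+\frac M{t_1}\sigma'^2.$$

We have $y\le\delta R$ and $|\sigma|\le|\sigma'|+\delta\|u\|$. By (13) and (14), the expression is at least

$$\frac\eta2\|u\|^2-\Lambda|\sigma'|\|u\|+\frac MR\sigma'^2\ \ge\ \frac\eta4\|u\|^2+\sigma'^2.$$

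So these functions are strongly convex with a common modulus. Since $y\ge0$, the function $f$ is their supremum plus $\|t\|$. Thus $f$ is strongly convex on $C$, and $F$ is $D$-convex.

By convexity and the openness of $O$, a point $x\in C\setminus\{0\}$ lies outside $S(1)$ iff

$$-F'(x;v)\in\|v\|\,O\quad\text{for some feasible direction }v\ne0.\tag{15}$$

*Step 3: points with $y=0$.* Averaging the inclusions in (12) gives $q+\theta\mathbb B\subset D$. On $C$ we have $f(t,y)\ge(1-\delta\Lambda)\|t\|$ and $y\le\delta\|t\|$. Hence (13) gives $F(C)\subset D$. As $F(0)=0$, the origin belongs to $S(1)$.

Let $x=(t,0)$ with $t\ne0$. A feasible unit direction $(u,\sigma)$ has $\sigma\in[0,1]$, and

$$-F'(x;(u,\sigma))=\Big(-\rho(t)\frac{\langle t,u\rangle}{\|t\|}-a(t)\sigma\Big)q+\sigma b.$$

For fixed σ, the coefficient of $q$ is largest at $u=-\sqrt{1-\sigma^2}\,t/\|t\|$, and this direction is feasible. So (15) holds iff

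$$\rho(t)\sqrt{1-\sigma^2}-a(t)\sigma>g(\sigma)\quad\text{for some }\sigma\in[0,1].$$

The value $\sigma=0$ is excluded by the choice of η. The condition therefore says that $a(t)<a_0(t)$, that is, $t\notin X$.

*Step 4: points with $y>0$.* Let $x=(t,y)\in C$ with $y>0$, and put $c:=a(t)+2My/t_1$. Consider

$$v_\pm:=-\frac x{\|t\|}\pm\Big(0,\frac\theta2\Big),$$

with the plus sign if $c<0$ and the minus sign otherwise. The direction $v_-$ is feasible because $y>0$. If $c<0$, then $y<\delta t_1$ by (14), so $v_+$ is feasible. In both cases $1\le\|v_\pm\|\le1+\theta$.

The term $My^2/t_1$ is nonnegative and positively homogeneous, so its derivative in the direction $-x$ is nonpositive. Therefore

$$f'(x;v_\pm)\le-1+\delta\Lambda(R+1)\pm\frac{\theta c}2\le-1+\delta\Lambda(R+1).$$

By (13), (12) and (2), it follows that

$$-F'(x;v_\pm)\in e_\pm-\delta\Lambda(R+1)q-\frac y{\|t\|}\,b+D\subset(1+\theta)O\subset\|v_\pm\|\,O.$$

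Thus $x\notin S(1)$. We have proved that $S(1)=X$.

*Step 5: the set $E(1)$.* Clearly $E(1)\subset S(1)$. If $x\in C\setminus E(1)$, then $F(x)-F(x')\in\|x'-x\|G+D$ for some feasible $x'\ne x$. Since $f$ is strictly convex and $q\in\operatorname{int}D$, the midpoint $x''$ of $x$ and $x'$ satisfies $F(x)-F(x'')\in\|x''-x\|O$. Hence $x\notin S(1)$. □

**Remark 5.2**

1. The hyperplane cannot be replaced by $\mathbb R^n$, even up to homeomorphism. By Theorem 3.3, $\tilde H^{n-1}(S(\varepsilon))=0$, so $S(\varepsilon)$ is never an $(n-1)$-sphere.

2. The problem constructed above has an ideal minimizer, and all its scalarizations $F_\xi$ are strongly convex. Its generalized ε-quasi solutions can nevertheless form a Cantor set, already for $n=m=2$, $D=\mathbb R^2_+$ and $G=\{(1,0),(0,1)\}$.

## References

[1] Benoist, J.: Contractibility of the efficient set in strictly quasiconcave vector maximization. J. Optim. Theory Appl. **110**, 325–336 (2001)

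[2] Berge, C.: Topological Spaces. Oliver and Boyd, Edinburgh (1963)

[3] Edelsbrunner, H., Letscher, D., Zomorodian, A.: Topological persistence and simplification. Discrete Comput. Geom. **28**, 511–533 (2002)

[4] Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)

[5] Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)

[6] Gutiérrez, C., López, R., Martínez, J.: Generalized ε-quasi solutions of set optimization problems. J. Global Optim. (2022). https://doi.org/10.1007/s10898-021-01098-9

[7] Gutiérrez, C., López, R., Novo, V.: Generalized ε-quasi-solutions in multiobjective optimization problems: Existence results and optimality conditions. Nonlinear Anal. **72**, 4331–4346 (2010)

[8] Han, Y.: Connectedness of the approximate solution sets for set optimization problems. Optimization **71** (2022)

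[9] Han, Y., Wang, S.H., Huang, N.J.: Arcwise connectedness of the solution sets for set optimization problems. Oper. Res. Lett. **47**, 168–172 (2019)

[10] Hieu, V.T.: A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029 (2026)

[11] Loridan, P.: Necessary conditions for ε-optimality. Math. Program. Stud. **19**, 140–152 (1982)

[12] Loridan, P.: ε-solutions in vector minimization problems. J. Optim. Theory Appl. **43**, 265–276 (1984)

[13] Naccache, P.H.: Connectedness of the set of nondominated outcomes in multicriteria optimization. J. Optim. Theory Appl. **25**, 459–467 (1978)

[14] Peleg, B.: Topological properties of the efficient point set. Proc. Amer. Math. Soc. **35**, 531–536 (1972)

[15] Qiu, Q., Yang, X.: Some properties of approximate solutions for vector optimization problem with set-valued functions. J. Global Optim. **47**, 1–12 (2010)

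[16] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

[17] Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)

[18] Warburton, A.R.: Quasiconcave vector maximization: Connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim. Theory Appl. **40**, 537–557 (1983)
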